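\documentclass[12pt,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MWM}{\mathrm{MWM}}
\newtheorem{theor}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}

\title{Delay Optimality of Maximum Weighted Matching in Multi-Server Queueing Systems with Random Connectivities and Batch Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ parallel queues that are matched in every time slot to $K$ randomly connected servers. Halabian, Lambadaris, Viniotis and Lung proved that, with symmetric Bernoulli or binomial arrivals, Maximum Weighted Matching (MWM) stochastically minimizes a class of queue length costs. We determine exactly which arrival distributions have this property. For i.i.d.\ arrivals they are the log-concave ones, and for arrivals that are dependent across queues they are the Schur-concave ones. We then drop every condition on the shape and the moments of the arrivals, and we allow Markov ON/OFF channels. In such symmetric systems the expected total occupancy under MWM exceeds that under any causal policy by at most $N(N-1)/2$, at every time and every load. A corresponding bound holds for all symmetric, increasing, convex costs. Finally, we show that an additive term is unavoidable, by constructing a symmetric four-queue system with periodic batch arrivals in which MWM does not minimize the average delay.
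\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{scheduler} in a wireless access network shares a few resources, such as sub-channels or relays, among users whose links come and go. Policies that keep the queues stable are well understood. Policies that provably minimize delay are known for few systems, and the proofs usually require packets to arrive one at a time. Real traffic comes in bursts. This matters for the analysis, because a single batch can turn the shorter of two queues into the longer one.

This paper asks how far the delay optimality of Maximum Weighted Matching (MWM) extends to such traffic. We work with a slotted multi-queue, multi-server (MQMS) system in which the servers are matched to the queues over randomly available links.

\subsection{Related Work and Our Contributions}

Tassiulas and Ephremides \cite{TE} proved that serving the longest connected queue is delay-optimal for one server with symmetric Bernoulli arrivals and connectivities. Ganti, Modiano and Tsitsiklis \cite{GMT} extended this to a bank of servers. They also showed that a most balanced allocation is optimal in a model with divisible packets. For systems in which several servers may work on one queue, Kittipiyakul and Javidi \cite{KJ} proved the optimality of a load-balancing policy for two queues, and Al-Zubaidy, Lambadaris and Viniotis \cite{ALV} treated any number of queues with Bernoulli arrivals.

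The closest work is that of Halabian, Lambadaris, Viniotis and Lung \cite{HLVL}, whose model we use. MWM was known to be throughput-optimal in this model \cite{KLS}. The main theorem of \cite{HLVL} states that, for i.i.d.\ Bernoulli arrivals and connectivities, MWM stochastically minimizes every cost that is monotone in weak majorization. That paper also treats service failures, and it reaches binomial arrivals by splitting a slot into Bernoulli sub-slots. Splitting produces sums of independent Bernoulli variables, and Poisson arrivals in the limit. It cannot produce a distribution whose variance exceeds its mean. The case of non-i.i.d.\ inputs is described in \cite{HLVL} as open even for one server.

Without symmetry, approximate guarantees are available. Neely \cite{Neely} proved that max-weight scheduling over ON/OFF channels has order-optimal delay. Stolyar \cite{Stolyar} proved heavy-traffic optimality under complete resource pooling. Under that condition and with bounded i.i.d.\ arrivals, Hurtado-Lange, Varma and Maguluri \cite{HVM} bounded the steady-state optimality gap by $O(\log(1/\epsilon))$ at distance $\epsilon$ from capacity. Their constant depends on the largest batch size.

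Our contributions are the following. First, we find the exact range of validity of the theorem of \cite{HLVL} (Theorems \ref{th1} and \ref{th2}). Its conclusion holds if and only if the arrival vector has a Schur-concave distribution. For i.i.d.\ arrivals this means log-concavity, which covers geometric and uniform batches of any mean. Second, for \emph{arbitrary} symmetric arrivals, and also for Markov ON/OFF channels, we prove that MWM is within $N(N-1)/2$ packets of the optimum in expectation (Theorem \ref{th3}). The bound does not depend on the time, the load, the number of servers, the batch sizes or the channel memory. Third, we show that symmetry alone does not make MWM exactly optimal, even for the average delay (Theorem \ref{th4}).

Several of our tools are borrowed. Coupling two systems by the ranks of their queues is standard; see, e.g., \cite{ABKU}. Lemma \ref{l3} is a lattice form of the convolution theorem of Marshall and Olkin \cite{MO}. Lemma \ref{l4} is essentially due to Fujishige \cite{Fuj}, and Lemma \ref{l5} adapts the convexity argument for divisible packets of \cite{GMT} (see also \cite{KJ}). The main new step behind Theorem \ref{th3} is Lemma \ref{l6}, which shows that the rounding errors of MWM do not accumulate. Its invariant is of the kind used to analyze the greedy rule for the carpool problem \cite{FW,Ajtai}.

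Section \ref{model} describes the model and Section \ref{mwm} the MWM policy. Section \ref{main} contains the optimality results, Section \ref{example} the counterexample, and Section \ref{conc} the conclusions. The lemmas are proved in the appendices.

\section{Model Description}\label{model}

Vectors and matrices are set in boldface. For a vector $\mat x$ and a set $S$ of indices, we write $\mat x[S]=\sum_{n\in S}x_n$ and $|\mat x|=\sum_n x_n$. The decreasing rearrangement of $\mat x$ is $\mat x^\downarrow$. The indicator vector of $S$ is $\mat 1_S$, and $\mat e_n=\mat 1_{\{n\}}$. We abbreviate $\{n:x_n\ge\ell\}$ to $\{\mat x\ge\ell\}$.

There are $N\ge2$ queues with infinite buffers and $K\ge1$ servers. In slot $t=1,2,\dots$, the entry $C_{n,k}(t)\in\{0,1\}$ of the matrix $\mat C(t)$ indicates whether queue $n$ has a link to server $k$. We call a queue \emph{connected} if it has at least one link. At the end of the slot, $A_n(t)\in\Z_+$ packets join queue $n$. The input $(\mat C(t),\mat A(t))_{t\ge1}$ is not affected by the scheduler. The vector of queue lengths at the end of slot $t$ is $\mat X(t)$, and the initial state $\mat x(0)$ is fixed.

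\subsection{Server Assignment Policy}

A set of queues is \emph{matchable} if its members can be assigned to distinct servers over available links. In slot $t$ a policy $\pi$ serves a matchable set $I(t)$ of non-empty queues. Policies are causal: $I(t)$ may depend on the past, on $\mat C(t)$ and on independent randomization. The intermediate state $\mat X'(t)$ and the next state are
\begin{equation}
\mat X'(t)=\mat X(t-1)-\mat 1_{I(t)},\qquad \mat X(t)=\mat X'(t)+\mat A(t).
\end{equation}
We write $\mat X^\pi$ when the policy has to be shown. Under \emph{imperfect service}, each scheduled packet leaves independently with probability $q\in(0,1]$, and the outcome is learned only afterwards. We take $q=1$ unless stated otherwise.

\subsection{Arrival and Connectivity Processes}

\begin{defin}
A probability mass function $\alpha$ on $\Z_+^N$, extended by zero to $\Z^N$, is \emph{Schur-concave} if $\alpha(\mat a)\ge\alpha(\mat b)$ whenever $\mat a$ and $\mat b$ agree outside two coordinates $m,n$ and
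\[
a_m+a_n=b_m+b_n,\qquad |a_m-a_n|\le|b_m-b_n|.
\]
\end{defin}

A Schur-concave $\alpha$ is symmetric. For i.i.d.\ coordinates with mass function $\beta$, the condition reads $\beta(i-1)\beta(j+1)\ge\beta(i)\beta(j)$ for $i\ge j+2$. This holds exactly when $\beta$ is \emph{log-concave}, that is, when its support is an interval and $\beta(j)^2\ge\beta(j-1)\beta(j+1)$ for all $j$. Every symmetric distribution on $\{0,1\}^N$ is Schur-concave. So is the result of sending a random number of packets to independent, uniformly chosen queues.

Exact optimality will be proved under the following assumption.

\begin{assum}\label{A}
Conditionally on a random environment, which the policies may know, the variables $\mat C(1),\mat A(1),\mat C(2),\dots$ are independent, the distribution of each $\mat C(t)$ is invariant under permutations of its rows, and each $\mat A(t)$ is Schur-concave.
\end{assum}

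The distributions may vary with $t$, and the environment may make the slots dependent.\footnote{Dependence on the past cannot be left unrestricted, as a literal reading of the extension in \cite[Sec.~IV-E]{HLVL} would allow. Take $N=2$, $K=1$, $\mat x(0)=(1,1)$, and connect both queues in slot 1. Let $\mat A(1)$ be $\mat e_1$ or $\mat e_2$ with equal probability, and let $\mat A(2)=\mat 0$. In slot 2, connect one uniformly chosen queue if $\mat A(1)=\mat e_1$, and both queues otherwise. Each input is permutation invariant given the past. Yet the two maximum weight choices in slot 1 give $\E|\mat X(2)|=1$ and $5/4$.}

The additive bound needs only symmetry. Let $\mathcal H_t$ consist of $\mat C(1),\mat A(1),\dots,\mat A(t-1),\mat C(t)$, together with any countably valued exogenous side information that has been given to the scheduler by the time of its decision in slot $t$.

\begin{assum}\label{B}
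For every $t$, the conditional distribution of $(\mat A(t),\mat C(t+1),\mat A(t+1),\dots)$ given $\mathcal H_t$ is invariant under every permutation of the queue labels that moves only queues connected in slot $t$.
\end{assum}

\emph{Example 1:} In Assumption \ref{A}, replace ``Schur-concave'' by ``symmetric''. Then Assumption \ref{B} holds conditionally on the environment. This covers i.i.d.\ batches with any distribution, including heavy-tailed ones.

\emph{Example 2:} Let $Z_1(t),\dots,Z_N(t)$ be independent Markov chains on $\{0,1\}$ with a common transition matrix. Let $C_{n,k}(t)=Z_n(t)B_{n,k}(t)$ with i.i.d.\ Bernoulli variables $B_{n,k}(t)$, and let the arrivals be as in Example 1. Assume that the chains, the $B_{n,k}(t)$ and the arrivals are mutually independent. Every connected queue has $Z_n(t)=1$, so Assumption \ref{B} holds with $\mat Z(t)$ as side information.

\section{Maximum Weighted Matching (MWM) Server Assignment Policy}\label{mwm}

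\begin{defin}
An \emph{MWM policy} is a policy that, in every slot, chooses $I(t)$ to maximize $\sum_{n\in I(t)}X_n(t-1)$. Ties may be broken in any causal way.
\end{defin}

Fix the connectivity matrix of a slot, and let $r(S)$ be the size of a largest matchable subset of $S$. The matchable sets are the independent sets of a matroid \cite{EF}. Hence every matchable subset of $S$ extends to one of size $r(S)$. Moreover, $r$ is non-decreasing and submodular: $r(S\cup\{n\})-r(S)$ does not increase as $S$ grows. The next lemma is the only property of MWM used in Section \ref{main} to prove optimality.

\begin{lem}\label{l1}
If an MWM policy serves the set $I$ in state $\mat x$, then $|I\cap\{\mat x\ge\ell\}|=r(\{\mat x\ge\ell\})$ for every integer $\ell\ge1$.
\end{lem}

The proof is in Appendix \ref{app1}.

\section{Delay Optimality of MWM Policy}\label{main}

\subsection{Outline of the Proofs}

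We first compare MWM directly with an arbitrary policy. Weak majorization between the two states survives the service step (Lemma \ref{l2}) and, for Schur-concave arrivals, the arrival step (Lemma \ref{l3}). This gives Theorem \ref{th1}. Theorem \ref{th2} shows that a suitable cost detects any violation of Schur-concavity.

For general arrivals we pass through a system with divisible packets. There, water-filling is optimal for convex costs (Lemmas \ref{l4} and \ref{l5}), and MWM exceeds it by a bounded amount on every sample path (Lemma \ref{l6}). This gives Theorem \ref{th3}.

\subsection{Background on Majorization and Stochastic Ordering}

For $\mat x\in\R_+^N$, let $\sigma_k(\mat x)$ be the sum of the $k$ largest entries, and let $h_\ell(\mat x)=\sum_n(x_n-\ell)^+$. We write $\mat x\prec_w\mat y$ (weak majorization) if $\sigma_k(\mat x)\le\sigma_k(\mat y)$ for $k=1,\dots,N$. We use three classical facts \cite[Chs.~4 and 5]{MOA}.
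\begin{itemize}
\item[(F1)] $\mat x\prec_w\mat y$ if and only if $h_\ell(\mat x)\le h_\ell(\mat y)$ for all $\ell\ge0$. For integer vectors, integer $\ell$ suffice.
\item[(F2)] For integer vectors, $\mat x\prec_w\mat y$ if and only if $\mat x$ can be reached from $\mat y$ by finitely many packet removals, transpositions of two queues, and transfers of one packet to a queue that is shorter by at least two.
\item[(F3)] If $\mat x\prec_w\mat y$, then $\mat x$ lies coordinatewise below a convex combination of permutations of $\mat y$. Hence $f(\mat x)\le f(\mat y)$ for every symmetric, non-decreasing, convex $f:\R_+^N\to[0,\infty]$.
\end{itemize}
By (F2), $\prec_w$ is the order denoted by $\preceq_p$ in \cite{HLVL}. The next definition is also taken from that paper.

\begin{defin}
Let $\mathcal F$ be the class of real functions on $\Z_+^N$ that are non-decreasing for $\prec_w$. A policy $\tilde\pi$ \emph{dominates} $\pi$ if $\Pr(f(\mat X^{\tilde\pi}(t))>v)\le\Pr(f(\mat X^{\pi}(t))>v)$ for all $f\in\mathcal F$, $t\ge1$ and $v\in\R$.
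\end{defin}

\begin{defin}
Let $\mathcal F_c$ be the class of symmetric, non-decreasing, convex functions $\R_+^N\to[0,\infty)$.
\end{defin}

The total occupancy $|\mat x|$ and the longest queue $\max_nx_n$ belong to both classes.

\subsection{Exact Delay Optimality of MWM}

\begin{lem}\label{l2}
Let $\mat x\prec_w\mat y$ be integer states, both sorted in decreasing order, with the same connectivity matrix. Serve $\mat x$ by MWM and serve $\mat y$ in any feasible way. Let $Q_1,Q_2,\dots\in\{0,1\}$, and suppose that in both systems the $j$th served queue, in order of index, loses $Q_j$ packets. Then the intermediate states satisfy $\mat x'\prec_w\mat y'$.
\end{lem}

\begin{lem}\label{l3}
Let $\alpha$ be Schur-concave and let $\mat x\prec_w\mat y$ in $\Z_+^N$. There are random vectors $\mat A$ and $\tilde{\mat A}$, each with distribution $\alpha$, such that $\mat x+\mat A\prec_w\mat y+\tilde{\mat A}$ almost surely.
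\end{lem}

Both lemmas are proved in Appendix \ref{app1}.

\begin{theor}\label{th1}
Let Assumption \ref{A} hold and let $q\in(0,1]$. For every MWM policy and every policy $\pi$, the two queue length processes can be coupled so that, almost surely,
\[
\mat X^{\MWM}(t)\prec_w\mat X^\pi(t)\qquad\text{for all }t.
\]
In particular, every MWM policy dominates every policy.
\end{theor}

\begin{IEEEproof}
Condition on the environment. Suppose that both systems have been constructed up to the end of slot $t-1$ and that their states are ordered. Rank the queues of each system by decreasing length, breaking ties by index. Draw one matrix with the distribution of $\mat C(t)$, and give its $j$th row to the queue of rank $j$ in each system. Let both policies decide. Then draw i.i.d.\ Bernoulli$(q)$ variables $Q_1,Q_2,\dots$, and assign them to the served queues of each system in order of rank. By Lemma \ref{l2} the intermediate states are ordered. Draw the arrivals from the coupling of Lemma \ref{l3}. The states at the end of slot $t$ are then ordered.

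At each step, given everything constructed so far, the new input of each system has its prescribed distribution. For the connectivities this follows from row invariance. Each system therefore has the correct law.
\end{IEEEproof}

The condition on the arrivals cannot be weakened. The converse does not even assume that they are symmetric.

\begin{theor}\label{th2}
Let the connectivities be i.i.d.\ Bernoulli$(p)$ with $0<p<1$, and let $q\in(0,1]$. Let the arrival vectors be i.i.d.\ over time with an arbitrary distribution $\alpha$, independently of the connectivities. Then every MWM policy dominates every policy from every initial state if and only if $\alpha$ is Schur-concave. If $\alpha$ is symmetric but not Schur-concave, there is an initial state from which no MWM policy dominates all policies.
\end{theor}

\begin{IEEEproof}
Sufficiency is Theorem \ref{th1}. Suppose that Schur-concavity fails in coordinates $1,2$, with sum $s$ and with remaining coordinates $a_3,\dots,a_N$. Let $\mathcal E$ be the event that $A_1+A_2=s$ and $A_n=a_n$ for $n\ge3$. For $j\equiv s\pmod 2$ put $g(j)=\Pr(\mathcal E,\ A_1-A_2=j)$.

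If $g$ is even, then $g(k)<g(k+2)$ for some $k\ge0$, and we put $u=0$. Otherwise, after exchanging labels $1$ and $2$ if necessary, $g(k+1)<g(-k-1)$ for some $k\ge0$, and we put $u=-1$. In both cases $k\equiv s+u\pmod2$ and
\begin{equation}\label{viol}
g(k-u)<g(-k-u-2).
\end{equation}

For a large integer $L$, start from $\mat x(0)=(2+u,1,L,2L,\dots,(N-2)L)$. With positive probability, the only links in slot 1 join queues 1 and 2 to server 1. Take an MWM policy that serves queue 1 on this event. When $u=0$, and in particular when $\alpha$ is symmetric, every MWM policy does so. Let $\pi$ serve queue 2 on this event and copy the MWM decision otherwise. Put $\mat v=\mat x(0)-\mat e_1$ and $\mat w=\mat x(0)-\mat e_2$. It suffices to find a $\{0,1\}$-valued $f\in\mathcal F$ with $\E f(\mat v+\mat A)>\E f(\mat w+\mat A)$.

Define $\mat z$ by $z_1+z_2=2+u+s$, $z_1-z_2=k$ and $z_n=x_n(0)+a_n$ for $n\ge3$. Let $f(\mat x)=1$ if the list
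\[
\big(\sigma_1(\mat x),\dots,\sigma_{N-2}(\mat x),\ \sigma_N(\mat x),\ \sigma_{N-1}(\mat x)\big)
\]
is lexicographically larger than the list of $\mat z$, and let $f(\mat x)=0$ otherwise. This function is non-decreasing in every $\sigma_j$, so $f\in\mathcal F$.

Suppose that $\max_nA_n\le L/2$, which has probability tending to one. For large $L$, the $N-2$ longest queues of $\mat v+\mat A$, $\mat w+\mat A$ and $\mat z$ are then $N,N-1,\dots,3$, in this order. So the lists of $\mat v+\mat A$ and $\mat w+\mat A$ share their first $N-1$ entries, and these equal the entries for $\mat z$ exactly on $\mathcal E$. Off $\mathcal E$ the two values of $f$ coincide. On $\mathcal E$, we have $f=1$ exactly when queues 1 and 2 differ by more than $k$. Therefore, as $L\to\infty$,
\begin{align*}
\E f(\mat v+\mat A)-\E f(\mat w+\mat A)&\to\sum_jg(j)\big(1_{\{|u+j|>k\}}-1_{\{|u+2+j|>k\}}\big)\\
&=g(-k-u-2)-g(k-u),
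\end{align*}
which is positive by (\ref{viol}).
\end{IEEEproof}

\begin{cor}
In the setting of Theorem \ref{th2}, let the $A_n(t)$ be i.i.d.\ with mass function $\beta$. An MWM policy dominates all policies from all initial states if and only if $\beta$ is log-concave.
\end{cor}

\subsection{Delay Optimality up to a Constant for Arbitrary Arrivals}

We now let packets be divisible. In a given slot, put
\[
\mathcal P=\{\mat s\in\R_+^N:\ \mat s[S]\le r(S)\text{ for all }S\}.
\]
A service vector $\mat s$ is \emph{feasible} in state $\mat y\in\R_+^N$ if $\mat s\in\mathcal P$ and $\mat s\le\mat y$. The service vector $\mat 1_{I(t)}$ of any policy is feasible. A set $S$ is \emph{tight} for $\mat s$ if $\mat s[S]=r(S)$.

\begin{defin}
The \emph{water-filling} map of slot $t$ is $\Psi_t(\mat y)=\mat y-\mat s$, where $\mat s$ is the unique feasible vector that minimizes $\sum_n(y_n-s_n)^2$. The water-filling process is given by $\mat Y(0)=\mat x(0)$ and $\mat Y(t)=\Psi_t(\mat Y(t-1))+\mat A(t)$.
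\end{defin}

\begin{lem}\label{l4}
Let $\mat y'=\Psi_t(\mat y)=\mat y-\mat s$.
\begin{itemize}
\item[(a)] For every real $\ell\ge0$, the set $\{\mat y'>\ell\}$ is tight for $\mat s$.
\item[(b)] Let $U:\R_+^N\to[0,\infty]$ be convex, non-decreasing and symmetric in the coordinates of the connected queues. Then $U(\mat y')\le U(\mat y-\tilde{\mat s})$ for every feasible $\tilde{\mat s}$.
\end{itemize}
\end{lem}

\begin{lem}\label{l5}
Under Assumption \ref{B}, $\E f(\mat Y(T))\le\E f(\mat X^\pi(T))$ for all policies $\pi$, all $f\in\mathcal F_c$ and all $T\ge1$.
\end{lem}

MWM and water-filling may act differently in every slot, and each reacts to its own state. Nevertheless, the excess of MWM stays bounded. Put
\[
\mat d=(N-1,N-2,\dots,1,0).
\]

\begin{lem}\label{l6}
Run any MWM policy and the water-filling process on the same, arbitrary input sequence. For all $t$ and all sets $S$ of queues,
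\begin{equation}\label{track}
\sum_{n\in S}\big(X_n^{\MWM}(t)-Y_n(t)\big)\le\sigma_{|S|}(\mat d).
\end{equation}
\end{lem}

The three lemmas are proved in Appendix \ref{app2}. Together they show that MWM does at least as well as any policy that is charged $N-j$ extra packets in its $j$th longest queue.

\begin{theor}\label{th3}
Let Assumption \ref{B} hold. For every MWM policy, every policy $\pi$, every $f\in\mathcal F_c$ and every $t$,
\[
\E f\big(\mat X^{\MWM}(t)\big)\le\E f\big(\mat X^\pi(t)^\downarrow+\mat d\big).
\]
In particular,
\begin{align}
\E|\mat X^{\MWM}(t)|&\le\E|\mat X^\pi(t)|+\frac{N(N-1)}2,\label{total}\\
\E\max_nX_n^{\MWM}(t)&\le\E\max_nX_n^\pi(t)+N-1.\nonumber
\end{align}
\end{theor}

\begin{IEEEproof}
Let $\bar f(\mat y)$ be the maximum of $f(\mat y+\mat d')$ over all permutations $\mat d'$ of $\mat d$. Then $\bar f\in\mathcal F_c$. Since $\mat y+\mat d'\prec_w\mat y^\downarrow+\mat d$, (F3) gives $\bar f(\mat y)=f(\mat y^\downarrow+\mat d)$.

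Apply Lemma \ref{l6} to the set of the $k$ longest queues of $\mat X^{\MWM}(t)$, for each $k$. This gives $\mat X^{\MWM}(t)\prec_w\mat Y(t)^\downarrow+\mat d$. By (F3) and Lemma \ref{l5},
\[
\E f(\mat X^{\MWM}(t))\le\E\bar f(\mat Y(t))\le\E\bar f(\mat X^\pi(t)).
\]
\end{IEEEproof}

The policy $\pi$ may be tailored to $t$, to $f$ and to the input statistics, none of which MWM uses. Suppose that each queue has arrival rate $\lambda$ and that Little's law applies. Then (\ref{total}) bounds the excess average delay of MWM by $(N-1)/(2\lambda)$ slots, however large the optimal delay is.

\subsection{Extensions}

\subsubsection{Imperfect Services}
For $K=1$, Theorem \ref{th3} holds for every $q\in(0,1]$. A failure then has the same effect as a slot without links. We may treat the original link states and the failure indicator of the slot as side information. This preserves Assumption \ref{B} and only enlarges the class of competing policies.

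\subsubsection{Several Servers per Queue}
Suppose that any number of servers may work on one queue, as in \cite{KJ,ALV}. Let $r(S)$ now be the number of servers that have a link to $S$. This function is non-decreasing and submodular. By Hall's theorem, the possible service vectors in state $\mat x$ are the integer vectors $\mat u\in\mathcal P$ with $\mat u\le\mat x$.

\begin{cor}\label{poly}
In this model, Theorem \ref{th3} holds with MWM replaced by any policy that chooses $\mat u$ to minimize $\sum_n(x_n-u_n)^2$ in every slot.
\end{cor}

The proof is in Appendix \ref{app2}.

\section{A Symmetric System in Which MWM Is Not Delay-Optimal}\label{example}

The cost used in Theorem \ref{th2} is not convex, so one might hope that Theorem \ref{th3} holds with $\mat d=\mat 0$. It does not, even for the total occupancy. The reason is parity. Two queues that share service can be made equal only if their total is even. An unbalanced first decision can make two such totals even at the same time, and so avoid an idle server later.

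Let $N=4$, $K=3$ and $p=1$, so that MWM serves the three longest queues. Put
\begin{gather*}
\kappa=10^2,\qquad m=10^4+1,\qquad b_1=10^6,\qquad b_2=10^8,\qquad L=10^9,\\
\theta=b_2+b_1+m+\kappa/2,\qquad b_3=2L+\theta,\qquad T=2m+1+b_3.
\end{gather*}
The large numbers serve only to separate scales. The initial state is
\begin{equation}\label{init}
\mat x(0)=(L+2m)(1,1,1,1)+(1,\,0,\,1,\,1+b_1+\kappa).
\end{equation}
For $j=1,2,3$, at the end of slot $1+(j-1)m$, each queue independently receives $b_j$ packets with probability $1/2$. There are no other arrivals. In slot 1, MWM serves queues $1,3,4$. Let $\pi$ serve queues $2,3,4$ in slot 1 and use MWM afterwards.

\begin{lem}\label{l7}
With $K=3$, $p=1$ and no arrivals, an MWM policy started from $\mat x$ serves exactly $\min\{3\tau,\sum_n\min(x_n,\tau)\}$ packets in $\tau$ slots.
\end{lem}

\begin{lem}\label{l8}
In the system above, $\E|\mat X^{\MWM}(T)|=\E|\mat X^\pi(T)|+2^{-11}$ for every MWM policy.
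\end{lem}

Both lemmas are proved in Appendix \ref{app3}.

\begin{theor}\label{th4}
Let $N=4$ and $K=3$, with i.i.d.\ Bernoulli$(p)$ connectivities. Each of the following occurs for some bounded arrivals that are independent over queues and slots, with a distribution that depends on the slot but not on the queue.
\begin{itemize}
\item[(a)] For all $p$ sufficiently close to $1$, no MWM policy minimizes $\E|\mat X(T)|$ from the state (\ref{init}).
\item[(b)] For $p=1$, an empty initial state and periodic arrival distributions, some policy has strictly smaller long-run average delay than every MWM policy.
\end{itemize}
\end{theor}

\begin{IEEEproof}
(a) The probability that some link is missing in the first $T$ slots is at most $12T(1-p)$. The occupancy up to time $T$ is bounded by a constant $M$. The claim therefore follows from Lemma \ref{l8}.

(b) Repeat the following cycle. In a preliminary slot, each queue independently receives a batch whose size is uniform on the three distinct entries of (\ref{init}). This produces the state (\ref{init}) with probability $3^{-4}$. Next come the $T$ slots described above, at the end of which every queue receives $3D$ further packets. The cycle closes with $4D+M'$ slots without arrivals. Here $M'$ bounds the number of packets that arrive in the cycle before these last batches, and it does not depend on $D$.

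The competing policy deviates as $\pi$ does when the preliminary slot produces (\ref{init}), and it uses MWM otherwise. Under MWM the sorted state is a Markov chain whose law does not depend on how ties are broken. By Lemma \ref{l8}, the expected occupancies just before the last batches differ by $3^{-4}2^{-11}$.

By Lemma \ref{l7}, both policies serve three packets in each of the next $4D$ slots, so this difference persists through those slots. At most $M'$ packets then remain, and both systems empty before the cycle ends. The other $1+T+M'$ slots each contribute at most $M'$ to the difference in absolute value. For large $D$, the expected cumulative occupancy per cycle is thus strictly larger under MWM. This quantity is the expected total delay of the packets of the cycle.
\end{IEEEproof}

The example also shows that the constant in (\ref{total}) must grow with $N$. For $N=4j$, run $j$ copies of the system of Lemma \ref{l8} one after another, connecting only the four queues of the current copy. Assumption \ref{B} holds, and the final gap is $2^{-13}N$.

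\section{Conclusions}\label{conc}

MWM is delay-optimal in the stochastic ordering sense exactly when the arrivals are Schur-concave, which for i.i.d.\ arrivals means log-concave. For all other symmetric arrivals, and for Markov ON/OFF channels, it is optimal for convex costs up to a fixed number of packets. This loss cannot be removed in general. Two questions remain open. The best constant in (\ref{total}) is only known to lie between order $N$ and order $N^2$. Also, the arrival distribution in Theorem \ref{th4} varies with time, and we do not know whether MWM exactly minimizes the mean occupancy when the same non-log-concave distribution is used in every slot.

\appendices

\section{Proofs of Lemmas \ref{l1}, \ref{l2} and \ref{l3}}\label{app1}

\subsection{Proof of Lemma \ref{l1}}
Every matchable set $J$ of non-empty queues satisfies
\[
\mat x[J]=\sum_{\ell\ge1}|J\cap\{\mat x\ge\ell\}|\le\sum_{\ell\ge1}r(\{\mat x\ge\ell\}),
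\]
and the inequality holds term by term. Start with a largest matchable subset of the longest queues. Extend it to a largest matchable subset of $\{\mat x\ge\ell\}$ for successively smaller $\ell\ge1$. The resulting set attains equality in every term. Hence so does every set of maximum weight.\hfill\IEEEQED

\subsection{Proof of Lemma \ref{l2}}
Let $I$ and $J$ be the sets served in $\mat x$ and $\mat y$, and put $R_j=Q_1+\dots+Q_j$. Fix an integer $\ell\ge0$. The set $S=\{\mat x>\ell\}$ has the form $\{1,\dots,k\}$ with $k\ge0$, so $\mat x[S]\le\mat y[S]$. By Lemma \ref{l1}, $|I\cap S|=r(S)\ge|J\cap S|$. The entries of $\mat x'$ are at least $\ell$ on $S$ and at most $\ell$ elsewhere. Thus
\begin{align*}
h_\ell(\mat x')&=\mat x[S]-R_{|I\cap S|}-k\ell\\
&\le\mat y[S]-R_{|J\cap S|}-k\ell=\mat y'[S]-k\ell\le h_\ell(\mat y').
\end{align*}
Now apply (F1).\hfill\IEEEQED

\subsection{Proof of Lemma \ref{l3}}
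Couplings can be composed along a finite chain, and $\prec_w$ is transitive. By (F2) it therefore suffices to treat a single step. For a removal, take $\tilde{\mat A}=\mat A$. For a transposition, apply the same transposition to $\mat A$.

For a transfer, relabel so that $\mat y=\mat x+\mat e_1-\mat e_2$ and $u=x_1-x_2\ge0$. Give $\mat A$ and $\tilde{\mat A}$ the same coordinates $3,\dots,N$ and the same sum $s$ of the first two coordinates. Given these values, let $g$ be the conditional mass function of $D=A_1-A_2$. For $k\ge0$ with $k\equiv u+s\pmod2$,
\[
\Pr(|u+D|\le k)-\Pr(|u+2+D|\le k)=g(k-u)-g(-k-u-2)\ge0,
\]
because $|k-u|\le k+u+2$ and $\alpha$ is Schur-concave. Both absolute values have the parity of $u+s$, so $|u+D|$ is stochastically smaller than $|u+2+D|$. We can therefore choose $D$ and $\tilde D$, each with mass function $g$, so that $|u+D|\le|u+2+\tilde D|$.

The vectors $\mat x+\mat A$ and $\mat y+\tilde{\mat A}$ now agree outside the first two coordinates and have the same sum. The first two coordinates are at least as close to each other in $\mat x+\mat A$ as in $\mat y+\tilde{\mat A}$. By (F2), $\mat x+\mat A\prec_w\mat y+\tilde{\mat A}$.\hfill\IEEEQED

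\section{Proofs of Lemmas \ref{l4}, \ref{l5} and \ref{l6} and Corollary \ref{poly}}\label{app2}

\subsection{Proof of Lemma \ref{l4}}
(a) By submodularity, unions and intersections of tight sets are tight. Let $y'_n>0$. Then $n$ lies in a tight set, since otherwise a small increase of $s_n$ would be feasible and would reduce the objective. Let $T_n$ be the smallest tight set containing $n$, and let $m\in T_n\setminus\{n\}$.

We have $s_m>0$, since otherwise $T_n\setminus\{m\}$ would be tight by the monotonicity of $r$. Every tight set containing $n$ contains $m$, so $\mat s+\epsilon(\mat e_n-\mat e_m)$ is feasible for small $\epsilon>0$. The optimality of $\mat s$ now gives $y'_m\ge y'_n$. Hence $\{\mat y'>\ell\}$ is the union of the sets $T_n$ over its members $n$, and it is tight.

(b) Let $\ell\ge0$ and $S=\{\mat y'>\ell\}$. By (a),
\[
h_\ell(\mat y')=\mat y[S]-r(S)-\ell|S|\le(\mat y-\tilde{\mat s})[S]-\ell|S|\le h_\ell(\mat y-\tilde{\mat s}).
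\]
Queues that are not connected receive no service, so they contribute equally to both sides. The inequality therefore holds for the subvectors of connected queues. Apply (F1) and (F3) to these subvectors.\hfill\IEEEQED

\subsection{Proof of Lemma \ref{l5}}
The history $\mathcal H_t$ takes countably many values, and we consider only values $\eta$ of positive probability. All expectations lie in $[0,\infty]$. For $1\le t\le T$, suppose that the intermediate state of slot $t$ is $\mat y$ and that water-filling is used in all later slots. Let $U_t(\mat y,\eta)$ be the conditional expectation, given $\mathcal H_t=\eta$, of $f$ at the end of slot $T$. Put $W_t(\mat y,\eta)=U_t(\Psi_t(\mat y),\eta)$. Then
\begin{align}
U_T(\mat y,\eta)&=\E\big[f(\mat y+\mat A(T))\mid\mathcal H_T=\eta\big],\nonumber\\
U_t(\mat y,\eta)&=\E\big[W_{t+1}(\mat y+\mat A(t),\mathcal H_{t+1})\mid\mathcal H_t=\eta\big],\qquad t<T.\label{rec}
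\end{align}
Water-filling commutes with relabeling of the queues, and $f$ is symmetric. By Assumption \ref{B}, $U_t(\cdot,\eta)$ is therefore symmetric in the queues connected in slot $t$.

We show by backward induction that $U_t(\cdot,\eta)$ is convex and non-decreasing. This is clear for $t=T$. If it holds for $t$, Lemma \ref{l4}(b) gives
\begin{equation}\label{bell}
W_t(\mat y,\eta)=\min_{\mat s\in\mathcal P}U_t\big((\mat y-\mat s)^+,\eta\big),
\end{equation}
because the coordinatewise minimum of $\mat s\in\mathcal P$ and $\mat y$ is feasible. The function being minimized is jointly convex in $(\mat y,\mat s)$ and non-decreasing in $\mat y$, and $\mathcal P$ is convex. So $W_t(\cdot,\eta)$ is convex and non-decreasing. By (\ref{rec}), so is $U_{t-1}$.

Now condition on the independent randomization of $\pi$. Its intermediate state $\mat X'(t)$ is then a function of $\mathcal H_t$. By (\ref{bell}) and (\ref{rec}),
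\[
\E\, U_{t+1}(\mat X'(t+1),\mathcal H_{t+1})\ge\E\, W_{t+1}(\mat X(t),\mathcal H_{t+1})=\E\, U_t(\mat X'(t),\mathcal H_t).
\]
Iterating, and using (\ref{bell}) once more in slot 1, we obtain
\[
\E f(\mat X(T))=\E\, U_T(\mat X'(T),\mathcal H_T)\ge\E\, W_1(\mat x(0),\mathcal H_1)=\E f(\mat Y(T)).
\]
\hfill\IEEEQED

\subsection{Proof of Lemma \ref{l6}}
Inequality (\ref{track}) holds at time $0$, and arrivals do not change its left side. It remains to show that service preserves it. Let $\mat x$ and $\mat y$ be the two states before service, and assume that they satisfy (\ref{track}). Let $\mat x'=\mat x-\mat u$ and $\mat y'=\mat y-\mat s$ be the states after service. We use only the following property of $\mat u$: there is an integer vector $\mat w$ such that
\begin{equation}\label{prio}
x'_n\le w_n\le x'_n+1\ \text{ for all }n,\qquad \{\mat w\ge\ell\}\text{ is tight for }\mat u\text{ for all }\ell\ge1.
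\end{equation}
For MWM we can take $\mat w=\mat x$, by Lemma \ref{l1}.

\textbf{Step 1: A worst set.} Put $\mat\delta=\mat x'-\mat y'$, and suppose that $\mat\delta[S]-\sigma_{|S|}(\mat d)$ is positive for some $S$. Among the sets that maximize it, choose $S$ of smallest size $k\ge1$. Comparing $S$ with the sets obtained by removing or adding one queue gives
\[
\delta_n>N-k\quad(n\in S),\qquad \delta_m\le N-k-1\quad(m\notin S).
\]
For $n\in S$ it follows that $x'_n>y'_n\ge0$, so $w_n\ge1$. Moreover,
\begin{equation}\label{order}
n\in S,\quad m\notin S,\quad w_m\ge w_n\qquad\Longrightarrow\qquad y'_m>y'_n.
\end{equation}
Indeed, $y'_m-y'_n=(x'_m-x'_n)+(\delta_n-\delta_m)$. The first term is at least $-1$ by (\ref{prio}), and the second exceeds $1$.

\textbf{Step 2: Two orderings.} For a linear ordering $\omega$ of the queues, let $P_n$ be the set of predecessors of $n$, and put
\[
\Gamma(\omega)=\sum_{n\in S}\big(r(P_n\cup\{n\})-r(P_n)\big).
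\]

Let $\omega_1$ list the queues by decreasing $w_n$, with the members of $S$ last among ties. For an integer $\ell\ge1$, put $B=\{\mat w\ge\ell\}$ and $R=S\cap\{\mat w=\ell\}$. The terms of $\Gamma(\omega_1)$ with $n\in R$ add up to
\[
r(B)-r(B\setminus R)\le\mat u[B]-\mat u[B\setminus R]=\mat u[R],
\]
since $B$ is tight for $\mat u$. These sets $R$ partition $S$, so $\Gamma(\omega_1)\le\mat u[S]$.

Let $\omega_2$ list the queues by decreasing $y'_n$, with the members of $S$ first among ties. For a real $\ell\ge0$, put $B=\{\mat y'>\ell\}$ and $R=S\cap\{\mat y'=\ell\}$. The terms of $\Gamma(\omega_2)$ with $n\in R$ add up to
\[
r(B\cup R)-r(B)\ge\mat s[B\cup R]-\mat s[B]=\mat s[R],
\]
by Lemma \ref{l4}(a). So $\Gamma(\omega_2)\ge\mat s[S]$.

\textbf{Step 3: Comparison.} Transform $\omega_1$ into $\omega_2$ by adjacent swaps, each of which exchanges a pair that the two orderings rank differently. A swap inside $S$, or inside its complement, leaves $\Gamma$ unchanged. By (\ref{order}), a queue $m\notin S$ that precedes $n\in S$ in $\omega_1$ also precedes it in $\omega_2$. Every other swap therefore moves some $m\notin S$ ahead of some $n\in S$. By submodularity this does not increase $\Gamma$. Hence
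\[
\mat s[S]\le\Gamma(\omega_2)\le\Gamma(\omega_1)\le\mat u[S].
\]
It follows that $\mat\delta[S]\le\mat x[S]-\mat y[S]\le\sigma_k(\mat d)$, which contradicts the choice of $S$.\hfill\IEEEQED

\subsection{Proof of Corollary \ref{poly}}
The proofs of Lemmas \ref{l4}--\ref{l6} and Theorem \ref{th3} apply to the new function $r$ once we verify (\ref{prio}). Let $\mat x'=\mat x-\mat u$ and $x'_n\ge1$. Since $r$ and $\mat u$ are integral, the argument for Lemma \ref{l4}(a) works with $\epsilon=1$. It shows that there is a smallest set $T_n\ni n$ that is tight for $\mat u$, and that $\mat u+\mat e_n-\mat e_m$ is feasible for each $m\in T_n\setminus\{n\}$. The optimality of $\mat u$ gives $x'_m\ge x'_n-1$ for these $m$.

Put $w_m=\max\{x'_n:\ x'_n\ge1,\ m\in T_n\}$, with $\max\emptyset=0$. Then $x'_m\le w_m\le x'_m+1$. For $\ell\ge1$, the set $\{\mat w\ge\ell\}$ is the union of the $T_n$ with $x'_n\ge\ell$, so it is tight.\hfill\IEEEQED

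\section{Proofs of Lemmas \ref{l7} and \ref{l8}}\label{app3}

\subsection{Proof of Lemma \ref{l7}}
No policy can serve more than the stated number. To attain it, choose integers $0\le u_n\le\min(x_n,\tau)$ with that sum. Fill a table of $3$ servers by $\tau$ slots row by row, with $u_1$ copies of queue 1, then $u_2$ copies of queue 2, and so on. This is McNaughton's rule \cite{McN}. No queue appears twice in a column, since $u_n\le\tau$. By Theorem \ref{th1} with zero arrivals, MWM serves at least as many packets as this schedule.\hfill\IEEEQED

\subsection{Proof of Lemma \ref{l8}}
Let $S_j$ be the set of queues that receive the batch $b_j$. The sets $S_1,S_2,S_3$ are independent and uniform over the $16$ subsets. We use the same sets for both policies.

For $1\le t\le2m+1$, subtract $L+2m+1-t$ from every queue length after the service of slot $t$, and call the result $\mat z$. After the service of slot 1,
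\[
\mat z^{\MWM}=(0,0,0,b_1+\kappa),\qquad \mat z^\pi=(1,-1,0,b_1+\kappa).
\]
No queue empties up to slot $2m+1$. Each of the slots $2,\dots,2m+1$ thus adds one unit to a smallest entry of $\mat z$. These slots form two \emph{rounds}: in round $j=1,2$, the batch $b_j$ is added on $S_j$, and then $m$ units are added in this way. From now on $\mat z$ denotes the vector after round 2, unless stated otherwise. Its entries lie between $-1$ and $2b_2$.

\textbf{Step 1: Reduction to pair sums.} The two final occupancies differ by the difference in unused service during the last $b_3$ slots. Since $L+z_n\le b_3$, Lemma \ref{l7} shows that the unused service is
\[
\Big((3-|S_3|)\,b_3-\sum_{n\notin S_3}(L+z_n)\Big)^+ .
\]
This vanishes for $|S_3|\ge3$. For $|S_3|\le1$ the expression in parentheses is positive. Its sum over these five sets depends only on $z_1+\dots+z_4$, which is the same for both policies. The six remaining sets give
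\begin{equation}\label{red}
\E|\mat X^{\MWM}(T)|-\E|\mat X^\pi(T)|=\tfrac1{16}\,\E\big[\Phi(\mat z^{\MWM})-\Phi(\mat z^\pi)\big],
\end{equation}
where $\Phi(\mat z)=\sum_{i<j}(\theta-z_i-z_j)^+$.

\textbf{Step 2: The rounds without rounding.} Put $\ell_n=1_{\{n\in S_1\}}+1_{\{n=4\}}$. The \emph{main part} of entry $n$ is $b_1\ell_n$ in round 1 and $b_1\ell_n+b_21_{\{n\in S_2\}}$ in round 2. Let $G_j$ be the set of queues with the smallest main part in round $j$. Since $\ell_n$ is constant on $G_2$, the set $G_2$ is either contained in $G_1$ or disjoint from it.

Distinct main parts differ by at least $b_1$, and every entry stays within $2m+\kappa$ of its main part. So all $m$ units of round $j$ go to $G_j$. Before these units are added, the entries in $G_j$ differ by at most $\kappa+1$. Since $m>3(\kappa+1)$, they differ by at most one at the end of the round.

Define $\mat\zeta$ by starting from $(0,0,0,b_1+\kappa)$ and adding the same batches, but letting round $j$ replace each entry in $G_j$ by their exact average plus $m/|G_j|$. The initial error is at most one, and each round adds less than one to it. Hence $|z_n-\zeta_n|<3$ under both policies.

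For a pair $J=\{i,j\}$ we have $\mat\zeta[J]=c_1b_2+c_2b_1+c_3m+c_4\kappa$, where
\[
c_1=|J\cap S_2|,\quad c_2=\ell_i+\ell_j,\quad c_3=\frac{|J\cap G_1|}{|G_1|}+\frac{|J\cap G_2|}{|G_2|},\quad c_4=\frac{|J\cap G|}{|G|}.
\]
Here $G$ is the first of the sets $G_1,G_2,\{4\}$ that contains queue 4. Call $J$ \emph{critical} if $(c_1,c_2,c_3,c_4)=(1,1,1,\frac12)$, in which case $\mat\zeta[J]=\theta$.

The numbers $c_1,c_2$ are integers in $[0,3]$, while $c_3\in[0,2]$ and $c_4\in[0,1]$ are multiples of $1/12$. For a non-critical pair, the first coefficient that differs from its critical value therefore forces $|\mat\zeta[J]-\theta|\ge\kappa/12>6$. So $\mat z[J]-\theta$ and $\mat\zeta[J]-\theta$ have the same sign for every non-critical pair.

\textbf{Step 3: Non-critical pairs cancel.} Let $\nu_n$ be the number of $j\ne n$ with $\zeta_n+\zeta_j<\theta$. The vector $\mat\nu$ depends only on $(S_1,S_2)$. By Step 2, the non-critical pairs contribute $\sum_n\nu_n(\theta/2-z_n)$ to $\Phi(\mat z)$.

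Let $\mat\Delta^j$ be the value of $\mat z^\pi-\mat z^{\MWM}$ after round $j$, so that $\mat\Delta^0=(1,-1,0,0)$. The non-critical pairs contribute $\mat\nu\cdot\mat\Delta^2$ to $\Phi(\mat z^{\MWM})-\Phi(\mat z^\pi)$. The vectors $\mat\Delta^j$ and $\mat\Delta^{j-1}$ agree off $G_j$ and have the same sum on $G_j$.

Since $\mat\zeta$ is constant on $G_2$, so is $\mat\nu$. Thus $\mat\nu\cdot\mat\Delta^2=\mat\nu\cdot\mat\Delta^1$. After round 1 the exactly averaged vector is constant on $G_1$, and the distribution of $S_2$ is symmetric. So $\E[\mat\nu\mid S_1]$ is constant on $G_1$. As $S_2$ is independent of $(S_1,\mat\Delta^1)$, we get
\[
\E[\mat\nu\cdot\mat\Delta^2]=\E\big[\E[\mat\nu\mid S_1]\cdot\mat\Delta^1\big]=\E[\mat\nu]\cdot\mat\Delta^0=\E\nu_1-\E\nu_2=0.
\]
The last equality holds because queues 1 and 2 play the same role in the definition of $\mat\zeta$.

\textbf{Step 4: Critical pairs.} Suppose that $J$ is critical. We have $\ell_4\ge1\ge\ell_n$ for $n\le3$. If $4\in G_1$, then all $\ell_n$ equal $1$ and $c_2=2$, which is impossible. So $4\notin G_1$, the $\ell_n$ are not all equal, and $|G_2|\le3$.

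Now $c_4=\frac12$ forces $G_2=\{n,4\}$ for some $n\le3$, with exactly one member of $J$ in $G_2$. Thus $\ell_n=\ell_4=1$. Since $c_2=1$, the other member $i$ of $J$ has $\ell_i=0$ and lies in $G_1$. Then $c_3=1$ gives $|G_1|=2$. Finally, $G_2=\{n,4\}$ requires that the second batch go to both queues of $G_1$ and to neither queue of $G_2$. Therefore
\[
S_1=\{n\},\qquad S_2=G_1=\{1,2,3\}\setminus\{n\},\qquad G_2=\{n,4\}.
\]
Each of these three events has probability $2^{-8}$. On each of them, the critical pairs are exactly the four pairs with one member in $G_1$ and one in $G_2$.

Under MWM the sums of $\mat z$ over $G_1$ and over $G_2$ are odd, because $m$ is odd and $\kappa,b_1,b_2$ are even. In each group, $z_i-\zeta_i$ takes the two values $\pm\frac12$. The four critical sums are $\theta+1,\theta,\theta,\theta-1$, and they contribute $1$ to $\Phi$. The same holds under $\pi$ when $n=3$.

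Under $\pi$ with $n\in\{1,2\}$, one group sum is larger by one and the other is smaller by one, so both are even. Then $z_i-\zeta_i=\frac12$ throughout one group and $-\frac12$ throughout the other. All four critical sums equal $\theta$, and they contribute $0$.

The critical pairs thus contribute $2\cdot2^{-8}$ to the expectation in (\ref{red}). By Step 3, the left side of (\ref{red}) equals $2^{-7}/16=2^{-11}$.\hfill\IEEEQED

\end{document}
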